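\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\para}[1]{\par\smallskip\noindent{\bf #1.}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\LAMP}{\mathsf{lamp}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{A Short Proof of the Limit Theorem for\\
Linear Additive Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear additive Markov process (LAMP) moves by applying a stochastic
matrix $P$ to a randomly chosen past state. The limit theorem of Kumar,
Raghu, Sarl\'os, and Tomkins says that if $P$ is ergodic, then LAMP
converges to the stationary distribution of $P$.

We prove this in four lines by taking an upper limit in the one-step
recursion. The proof uses no auxiliary process and no growth estimate,
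and it allows unbounded memory with no moment assumption.

The theorem was also stated with a converse, which is false as printed.
We give a two-state counterexample and prove the correct necessary and
sufficient condition, from first principles when the mean lag is finite.
\end{abstract}

\section{Introduction}

A first-order Markov process is easy to analyze because its
distribution after $t$ steps is given by the $t$th power of a matrix.
Processes with memory lose this description. Kumar, Raghu, Sarl\'os,
and Tomkins~\cite{lamp} studied one such process, LAMP, which draws a
lag $i$ from a distribution $w$ and then takes a step of a stochastic
matrix $P$ from the state it occupied $i$ steps earlier. Their main
theorem~\cite[Theorem 7]{lamp} asserts, for finitely supported $w$,
that LAMP has a limiting distribution exactly when $P$ is ergodic, and
that the limit is the stationary distribution of $P$.

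Their proof restores the description by matrix powers. It constructs a
random \emph{exponent process}, represents the law of LAMP as a mixture
of the corresponding powers of $P$, proves a lemma on the growth of the
exponents, and then uses the convergence of $P^m$. We show that only
the last of these four ingredients is needed.

\para{Basic intuition}
The expected value of a function $f$ at time $t$ is an average of
expected values of $Pf$ at earlier times. An upper limit is unaffected
by a shift of time. Hence the upper limit for $f$ is at most the upper
limit for $Pf$, and $w$ has disappeared from the problem. We may now
replace $f$ by $P^m f$, which is nearly constant. There is no need to
know how often $P$ has been applied by time $t$.

\para{An overview of the results}
Theorem~\ref{thm:main} is this argument. It gives convergence and
identifies the limit for every ergodic $P$ and every $w$, including the
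infinitely supported $w$ that the proof in~\cite{lamp} leaves out.

The printed converse cannot be proved, since random lags can destroy
the periodicity of $P$ (Lemma~\ref{lem:example}).
Theorem~\ref{thm:exact} gives the correct equivalence. Its sufficiency
half is a second short argument with upper limits, which does not even
assume the convergence theorem for Markov chains. The original
equivalence does hold if one conditions on the lags
(Theorem~\ref{thm:fixed}). For completeness we also derive the mixing
bound of~\cite{lamp}, and we correct the limit theorem stated there for
Generalized LAMP. None of this further material is used in the proof of
Theorem~\ref{thm:main}.

\section{Related Work}

The transition rule of LAMP goes back to the mixture transition
distribution model of Raftery~\cite{raftery}, who proved a limit
theorem for finite order under a positivity assumption. Adke and
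Deshmukh~\cite{adke} relaxed the hypotheses; see the
survey~\cite{survey}. We cite these papers for priority, and compare
proofs only with~\cite{lamp} and the works below.

Han and Xu~\cite{hanxu} prove convergence for all regular higher-order
chains, and Han~\cite{han} obtains a geometric rate. Their method
contracts the gap between the largest and smallest transition
probabilities over all histories, in blocks of time whose length grows
with the order. It covers more finite-order chains than ours, but needs
bounded memory. Wu and Gleich~\cite{wugleich} identify the long-run
state frequencies of a second-order model with one matrix per lag.

The work closest to our exact criterion is that of De Santis and
Piccioni~\cite{dsp}. They allow unbounded lags and one matrix per lag,
and use backward random walks and couplings to decide when there is a
unique compatible process indexed by $\mathbb{Z}$. The notion of period
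in Section~\ref{sec:exact} is theirs, and so in substance is its
sufficiency for convergence; their conclusion is stronger, as it
concerns whole paths. Our contribution there is the short proof. Their
necessity argument prescribes a periodic infinite past, which is not
available in LAMP, where the past is constant. The distinction matters:
their criterion does not depend on the tail of $w$, whereas the one for
LAMP does (Theorem~\ref{thm:infinite}).

Our tools are classical. Passing to upper limits in a monotone
recursion is a standard device. Following an extremal subsequence
backwards (Lemma~\ref{lem:suff}) and using a conserved sum
(Lemma~\ref{lem:nec}) both come from the proof of the renewal theorem
by Erd\H{o}s, Feller, and Pollard~\cite{efp}; see
also~\cite[Chapter XIII]{feller}. Theorem~\ref{thm:mix} is Chernoff's
exponential moment method written as an induction.

\section{LAMP}

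We first fix notation and explain which part of the original statement
has to change.

\subsection{Background}

Let $P$ be a stochastic matrix on a finite set $\CX$. Distributions are
row vectors and functions are column vectors, so $\mu f$ is the mean of
$f$ under $\mu$. We call $P$ \emph{ergodic} if all rows of $P^m$
converge to a common distribution $\pi$, which is then the unique
stationary distribution of $P$. This is the property used
in~\cite{lamp}. It holds for every irreducible aperiodic matrix, a
classical fact that Lemma~\ref{lem:suff} also reproves.

Let $w=(w_1,w_2,\ldots)$ be a distribution on the positive integers,
with support $S$ and mean $E[w]\le\infty$. For uniformly bounded real
numbers $a_{t,i}$,
\begin{equation}\label{eqn:fatou}
\limsup_{t\to\infty}\sum_i w_i a_{t,i}
\le \sum_i w_i \limsup_{t\to\infty} a_{t,i},
\end{equation}
and the reverse inequality holds for lower limits. For finite $S$ this
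is subadditivity of the upper limit. For infinite $S$, discard a tail
of $w$ of arbitrarily small mass.

\subsection{Process definition}

\begin{defn}[LAMP~\cite{lamp}]
The process $\LAMP(w,P)$ draws $X_0$ from a distribution $\mu_0$, and
for $t\ge1$ satisfies
\[
\Pr[X_t=y\mid X_0,\ldots,X_{t-1}]
=\sum_i w_i\,P(X_{\max\{0,t-i\}},y).
\]
\end{defn}

Let $\mu_t$ be the law of $X_t$, and put $\mu_t=\mu_0$ for $t<0$.
Taking expectations in the definition gives
\begin{equation}\label{eqn:rec}
\mu_t=\sum_i w_i\,\mu_{t-i}P \qquad (t\ge1).
\end{equation}
The process has \emph{limiting distribution} $\pi$ if $\mu_t\to\pi$ for
every $\mu_0$.

\subsection{The role of ergodicity}

If $\LAMP(w,P)$ has a limiting distribution for every $w$, then $P$ is
ergodic, as the choice $w_1=1$ shows. For a given $w$ this implication
fails.

\begin{lemma}\label{lem:example}
There is a second-order LAMP that has a limiting distribution although
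its matrix is periodic.
\end{lemma}
\begin{proof}
Let $P$ exchange two states $x$ and $y$, and let $w=(1/2,1/2)$.
By~\eqref{eqn:rec}, $a_t=\mu_t(x)-\mu_t(y)$ satisfies
$a_t=-(a_{t-1}+a_{t-2})/2$. The characteristic roots
$(-1\pm\sqrt{-7})/4$ have modulus $1/\sqrt2$. Thus $a_t\to0$ and
$\mu_t\to(1/2,1/2)$.
\end{proof}

With $w_1=1$, the same matrix gives no limiting distribution. So no
definition of ergodicity in terms of $P$ alone can make the printed
equivalence true for each $w$.

\section{Analysis of LAMP}

We begin with the limit theorem. We then find the exact condition for
convergence, and finally turn to the mixing time.

\subsection{Limiting distribution}

\begin{thm}\label{thm:main}
If $P$ is ergodic with stationary distribution $\pi$, then
$\LAMP(w,P)$ has limiting distribution $\pi$, for every distribution
$w$ on the positive integers.
\end{thm}
\begin{proof}
For $f:\CX\to\mathbb{R}$ let $L(f)=\limsup_t\mu_t f$.
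Multiplying~\eqref{eqn:rec} by $f$ and taking upper limits gives
$L(f)\le\sum_i w_iL(Pf)=L(Pf)$. Therefore
\[
L(f)\le L(P^m f)\le\max_x\,(P^m f)(x)\longrightarrow\pi f
\qquad(m\to\infty).
\]
The same bound for $-f$ gives $\liminf_t\mu_t f\ge\pi f$. Hence
$\mu_t f\to\pi f$ for every $f$.
\end{proof}

Note that the proof never uses the values of $\mu_t$ for $t\le0$, so it
applies to an arbitrary initial history as well.

\subsection{The exact criterion}\label{sec:exact}

Write $P_i$ for the matrix applied when lag $i$ is drawn, so that
\begin{equation}\label{eqn:grec}
\mu_t=\sum_i w_i\,\mu_{t-i}P_i\quad(t\ge1),
\qquad P=\sum_i w_iP_i .
\end{equation}
For LAMP, every $P_i$ equals $P$. The next three lemmas hold for
arbitrary stochastic matrices $P_i$, which will be useful in
Section~\ref{sec:disc}.

\begin{defn}[Alignment]
There is a \emph{step} from $x$ to $y$ with lag $i$ if
$w_iP_i(x,y)>0$. A \emph{walk} is a nonempty sequence of consecutive
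steps, and its \emph{duration} is the sum of their lags. The process is
\emph{aligned at $z$} if, for some $s$, every state has a walk to $z$
of duration exactly $s$. It is \emph{aligned} if this holds for some
$z$.
\end{defn}

For example, a LAMP with $P$ irreducible and aperiodic is aligned: some
$P^m$ is positive, and we may use the same lag $m$ times.

\begin{lemma}\label{lem:suff}
An aligned process has a limiting distribution, which is the unique
stationary distribution of $P$.
\end{lemma}
\begin{proof}
A vector with $v\le vP$ satisfies $v=vP$, because the two sides have
the same sum. Let $\ell(y)=\limsup_t\mu_t(y)$. By~\eqref{eqn:fatou}
and~\eqref{eqn:grec} we have $\ell\le\ell P$, so $\ell=\ell P$. The gaps
$r_t=\ell-\mu_t$ therefore satisfy
\[
r_t(y)=\sum_{i,x}w_iP_i(x,y)\,r_{t-i}(x),
\qquad \liminf_t r_t(x)=0\ \text{ for all }x.
\]
Suppose $r_t(y)\to0$ along a sequence of times tending to infinity. Any
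one term of the sum has nonnegative lower limit, and
by~\eqref{eqn:fatou} so does the sum of the others. Hence each term
tends to $0$. That is, $r_{t-i}(x)\to0$ along the sequence whenever
there is a step from $x$ to $y$ with lag $i$.

Take $z$ and $s$ from the definition of alignment, and choose times
along which $r_t(z)\to0$. Following the walks backwards gives
$r_{t-s}(x)\to0$ along these times for every $x$. But $\sum_x r_t(x)$
does not depend on $t$, so it equals $0$. Finitely many sequences with
sum $0$ and lower limits $0$ must all tend to $0$. Thus $\mu_t\to\ell$,
and $\ell$ is a stationary distribution.

Finally, suppose $\pi\ne\pi'$ are stationary distributions. The
positive part $v$ of $\pi-\pi'$ is nonzero and satisfies $v\le vP$, so
$v=vP$. Since every state leads to $z$, this forces $v(z)>0$, that is,
$\pi(z)>\pi'(z)$. By symmetry $\pi'(z)>\pi(z)$, a contradiction.
\end{proof}

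For the converse, we express alignment in terms of a period.

\begin{lemma}\label{lem:period}
Suppose every state has a walk to $z$, and let $D$ be the gcd of the
durations of the walks from $z$ to $z$. The process is aligned at $z$
if and only if $D$ divides every $i\in S$.
\end{lemma}
\begin{proof}
If it is aligned with duration $s$, then $s$ and $i+s$ are durations of
walks from $z$ to $z$, so $D\mid i$. Conversely, if $D$ divides every
lag, it divides every duration. The durations of walks from $z$ to $z$
are closed under addition, so they include all large multiples of $D$.
Choose a walk to $z$ from each state, and extend these walks to a
common duration.
\end{proof}

\begin{lemma}\label{lem:nec}
If $E[w]<\infty$ and the process has a limiting distribution $\pi$,
then it is aligned.
\end{lemma}
\begin{proof}
Choose $z$ with $\pi(z)>0$. By~\eqref{eqn:grec}, a process started at
$x$ is supported at times $t\ge1$ on endpoints of walks from $x$. So
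every state has a walk to $z$. Let $D$ be as in Lemma~\ref{lem:period},
let $\zeta$ be a primitive $D$th root of unity, and put
$\lambda=\sum_i w_i\zeta^i$. It suffices to show $\lambda=1$, since
then $\zeta^i=1$ for all $i\in S$.

Start the process at $z$ and restrict it to the states reachable from
$z$. All walks from $z$ to $x$ have the same duration $\tau(x)$ modulo
$D$, as we see by appending a fixed walk back to $z$. The function
$f(x)=\zeta^{\tau(x)}$ satisfies $f(z)=1$ and $P_if=\zeta^if$ for
$i\in S$. Hence $b_t=\zeta^{-t}\mu_tf$ satisfies
$b_t=\sum_i w_ib_{t-i}$ for $t\ge1$. Equivalently,
\[
B_t=\sum_i w_i\,(b_t+b_{t-1}+\cdots+b_{t-i+1})
\]
is constant for $t\ge0$.

Suppose $\lambda\ne1$, so that also $\zeta\ne1$. Letting $t\to\infty$
in $\mu_tf=\sum_i w_i\zeta^i\mu_{t-i}f$ gives $\pi f=\lambda\,\pi f$,
so $\pi f=0$. Thus $b_t\to0$. As $|b_t|\le1$ and $E[w]<\infty$,
dominated convergence gives $B_t\to0$. This contradicts
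\[
B_0=\sum_i w_i(1+\zeta+\cdots+\zeta^{i-1})
=\frac{1-\lambda}{1-\zeta}\ne0.\qedhere
\]
\end{proof}

For LAMP, the condition separates into an integer determined by $P$ and
one determined by $w$. Let
\[
g=\gcd S,\qquad h=\gcd\{(i-j)/g: i,j\in S\},
\]
with $h=0$ when $S$ is a single point.

\begin{thm}\label{thm:exact}
Let $E[w]<\infty$. Then $\LAMP(w,P)$ has a limiting distribution if and
only if $P$ has exactly one closed communicating class and the period
$d$ of that class satisfies $\gcd(d,h)=1$. The limit is then the unique
stationary distribution of $P$.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:suff} and~\ref{lem:nec}, we need to decide when the
process is aligned. A state $z$ is reachable from all states exactly
when there is one closed class and $z$ lies in it. Fix such a $z$ and
any $a\in S$. The numbers of steps in walks from $z$ to $z$ have gcd
$d$, and each step may carry any lag in $S$. Their durations therefore
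generate the same subgroup of $\mathbb{Z}$ as $da$ and the differences
$i-a$, $i\in S$. So
\[
D=\gcd(da,gh)=g\gcd(d,h),
\]
where we used $\gcd(a/g,h)=\gcd\{i/g:i\in S\}=1$. By
Lemma~\ref{lem:period}, alignment at $z$ means $D\mid g$, that is,
$\gcd(d,h)=1$.
\end{proof}

Note that $h=1$ whenever two consecutive lags have positive weight. In
that case the period of $P$ plays no role.

\subsection{Fixed lags and mixing time}

The mixing bound in~\cite{lamp} holds with high probability over the
lags, so it concerns a conditional law. Generate LAMP by drawing
independent lags $W_t\sim w$, and let $\nu_t$ be the law of $X_t$ given
all the lags, with $\nu_t=\mu_0$ for $t\le0$. Then
\[
\nu_t=\nu_{t-W_t}P=\mu_0P^{e_t}\qquad(t\ge1),
\]
where $e_t$ is the exponent process of~\cite{lamp}: $e_t=0$ for
$t\le0$, and $e_t=1+e_{t-W_t}$ otherwise. For this law the original
equivalence is correct.

\begin{thm}\label{thm:fixed}
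Let $E[w]<\infty$. For almost every lag sequence, $\nu_t$ has a limit
independent of $\mu_0$ if and only if $P$ is ergodic. The limit is the
stationary distribution of $P$.
\end{thm}
\begin{proof}
Since $\sum_t\Pr[W_t>t/2]<\infty$, almost surely $t-W_t\to\infty$. Then
$\limsup_t\nu_tf\le\limsup_t\nu_tPf$ for all $f$, and the proof of
Theorem~\ref{thm:main} applies. Conversely, suppose all rows of
$P^{e_t}$ tend to $\pi$. For $m\ge e_t$, the rows of $P^m$ are averages
of rows of $P^{e_t}$, so they too tend to $\pi$.
\end{proof}

For ergodic $P$, let $\tmix(P,\delta)$ be the first $m$ from which all
rows of $P^m$ stay within total variation distance $\delta$ of $\pi$.
Define the random time $\tmix(\LAMP(w,P),\delta)$ in the same way from
the sequence $P^{e_t}$. The following recovers Theorems 11 and 12
of~\cite{lamp}, with an explicit constant.

\begin{thm}\label{thm:mix}
Let $P$ be ergodic, $S\subseteq\{1,\ldots,k\}$, and $\epsilon>0$. Put
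\[
c=(1+\epsilon)E[w],\qquad
\theta=\frac{\ln(1+\epsilon/2)}{k},\qquad
C=\frac{\theta\epsilon}{2(1+\epsilon)}.
\]
For every integer $T\ge1$, with probability at least
$1-e^{-CT}/(1-e^{-C})$, we have $e_t>t/c$ for all $t\ge T$, and
\[
\tmix(\LAMP(w,P),\delta)\le\max\{T,\;c\cdot\tmix(P,\delta)\}
\quad\text{for all }\delta>0.
\]
\end{thm}
\begin{proof}
Let $M=\sum_i w_ie^{\theta i}$. We claim that
$\Pr[e_t\le m]\le M^me^{-\theta t}$ for all integers $t$ and $m\ge0$.
This is clear if $t\le0$ or $m=0$. Otherwise it follows by induction on
$m$ from
\[
\Pr[e_t\le m]=\sum_i w_i\Pr[e_{t-i}\le m-1].
\]
The inequality $e^u-1\le ue^u$ gives
$\ln M\le M-1\le\theta(1+\epsilon/2)E[w]$. Taking
$m=\lfloor t/c\rfloor$ yields $\Pr[e_t\le t/c]\le e^{-Ct}$, and we sum
over $t\ge T$. On the resulting event, with $n=\tmix(P,\delta)$, every
$t\ge\max\{T,c(n-1)\}$ has $e_t\ge n$. Finally,
$\lceil c(n-1)\rceil\le cn$ because $c\ge1$.
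\end{proof}

\section{Discussion}\label{sec:disc}

Generalized LAMP, or GLAMP~\cite{lamp}, lets each lag $i$ use its own
matrix $P_i$. Its laws obey~\eqref{eqn:grec}, so Lemmas~\ref{lem:suff}
and~\ref{lem:nec} already prove the following.

\begin{thm}\label{thm:glamp}
A GLAMP with $E[w]<\infty$ has a limiting distribution if and only if
it is aligned. The limit is the unique stationary distribution of
$P=\sum_i w_iP_i$.
\end{thm}

Theorem 15 of~\cite{lamp}, whose proof is omitted there, proposes
ergodicity of $P$ as the criterion. For the existence of a limiting
distribution this is not necessary, by Lemma~\ref{lem:example}. It is
also not sufficient, as a kernel considered in~\cite{dsp} shows. Let
$w=(1/2,1/2)$, let $P_1$ exchange two states $x$ and $y$, and let $P_2$
be the identity. All entries of $P$ equal $1/2$. Starting from $x$,
however, $a_t=\mu_t(x)-\mu_t(y)$ satisfies $a_t=(a_{t-2}-a_{t-1})/2$
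with $a_{-1}=a_0=1$. Thus $a_t=((-1)^t+2^{1-t})/3$, which has no limit.

It remains to consider an infinite mean. Here alone we use the renewal
theorem~\cite{efp,feller}, in this form: if $E[w]=\infty$, $u_0=1$,
$u_t=0$ for $t<0$, and $u_t=\sum_i w_iu_{t-i}$ for $t\ge1$, then
$u_t\to0$.

\begin{thm}\label{thm:infinite}
A LAMP or GLAMP with $E[w]=\infty$ has a limiting distribution if and
only if $P$ has a unique stationary distribution. The two distributions
then coincide.
\end{thm}
\begin{proof}
If $\mu_0$ is stationary then $\mu_t=\mu_0$ for all $t$, so uniqueness
is necessary. Conversely, let $\Delta_t=\|\mu_{t+1}-\mu_t\|_1$. We have
$\Delta_t=0$ for $t<0$, $\Delta_0\le2$, and
$\Delta_t\le\sum_i w_i\Delta_{t-i}$ for $t\ge1$. By induction
$\Delta_t\le2u_t\to0$. Dominated convergence now gives
\[
\mu_t-\mu_tP=\sum_i w_i(\mu_{t-i}-\mu_t)P_i\longrightarrow0 .
\]
So every limit point of $\mu_t$ is stationary, and uniqueness implies
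convergence.
\end{proof}

\section{Conclusions}

The limit theorem for LAMP follows from the single inequality
$L(f)\le L(Pf)$, whatever the lag distribution. The exponent process is
useful for rates but is not needed for convergence. The lags affect the
existence of a limit only when $P$ is periodic, and then only through
the integer $h$ and the finiteness of $E[w]$.

A natural next question is to find sharp mixing bounds when $P$ is
periodic and LAMP nevertheless converges. In that case $P$ itself does
not mix, and Theorem~\ref{thm:mix} does not apply.

\end{document}
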